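# How Much Is Ridge Diversification Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained universal portfolio shrinkage approximator (CUPSA) holds a long-only mix of Ridge portfolios. We determine the largest out-of-sample gain that such a mix can deliver when the number of assets is proportional to the number of observations. If $\theta$ is the Sharpe ratio of the true efficient portfolio, then

$$
SR^2_{\rm CUPSA}\ \le\ SR^2_{\rm best\ Ridge}\left(1+\log\frac{\theta}{SR_{\rm best\ Ridge}}\right),
$$

whatever the eigenvalue distribution and the risk premia. The bound is sharp at every level of complexity, and we also find the sharp bound for each finite number of Ridge penalties. If the true stochastic discount factor is spanned by a few top principal components, the gain is exactly zero.

## 1 Introduction

An investor who estimates a large efficient portfolio must decide how much to shrink. Kelly, Malamud, Pourmohammadi, and Trojani (2024; henceforth KMPT) propose to diversify this decision. Their CUPSA portfolio treats each Ridge-shrunk Markowitz portfolio as a fund and spreads wealth across these funds without short sales. By Löwner's theorem, this amounts to using a matrix monotone shrinkage function. In their data, CUPSA beats the cross-validated single Ridge. They attribute the gain to diversification across penalties.

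This raises two questions. *How large can the gain from Ridge diversification be?* And *what does a gain reveal about the economy?* Standard portfolio theory offers little guidance. Combining $L$ equally good uncorrelated funds multiplies the squared Sharpe ratio by $L$, and Ridge funds with distant penalties can be almost uncorrelated.

We show that Ridge funds can be both good and weakly correlated only to a limited extent. As a result, the gain is at most logarithmic in the ratio between the true Sharpe ratio and that of the best Ridge. The bound involves nothing else, and it cannot be improved. Read backwards, it says that a large CUPSA gain requires an exponentially large true Sharpe ratio.

We also prove a one-fund separation theorem. When risk premia sit on a few top principal components (PCs) of the true covariance matrix, every long-only mix is matched by a single Ridge. This holds however noisily those PCs are estimated. In our setting, therefore, a persistent gain of CUPSA over the best Ridge rules out PC-sparsity of the true stochastic discount factor (SDF).

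## 2 Literature Review

Our results relate to two strands of work.

**Spectral shrinkage in high dimensions:** Limiting formulas for Ridge performance are due to Dobriban and Wager (2018) and Hastie et al. (2022) for regression, and to Didisheim et al. (2023) for portfolios. Didisheim et al. (2022) and KMPT use Ridge ensembles as non-linear shrinkage. In regression, Lecoiu et al. (2026) find the optimal spectral filter for spiked covariances, and Lu et al. (2026) approach the optimal filter from data. Stark et al. (2026) characterize when one Ridge is optimal among all continuous filters.

Our Proposition 1 is a portfolio version of the two-resolvent limits in this literature, and we claim no novelty for it. Our contribution is to quantify the gain from nonnegative weights. The sign constraint is essential (Proposition 4).

**Averaging versus selection:** Combining Ridge regressions with nonnegative cross-validated weights goes back to Breiman (1996). The closest quantitative results concern nested least-squares models with a fixed design (Peng and Yang, 2022; Xu and Zhang, 2022; Chen et al., 2023). There, averaging can at most halve the risk of the best model, and one half is sharp (Xu and Zhang, 2022; Cui and Yang, 2026, Proposition 2).

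Those results rest on the orthogonal increments of nested projections, which Ridge portfolios lack. We obtain the entire sharp frontier for Ridge with an estimated covariance matrix, and a one-half law follows by linearizing it. Our extremal economies imitate nested models. They use the familiar square-root profile that separates weak $L^2$ from $L^2$ by a logarithm.

## 3 Ridge Funds Out of Sample

Excess returns are $F_t=\mu+\Sigma^{1/2}X_t\in\mathbb R^N$, $t=1,\dots,T$. The entries of the $X_t$ are i.i.d. draws from a fixed law with mean zero, unit variance, and finite fourth moment. Let $(\lambda_k,U_k)$ be the eigenpairs of $\Sigma$.

**Definition 1 (Economy)** *We assume that $N/T\to c\in(0,\infty)$, that the $\lambda_k$ stay in a compact subset of $(0,\infty)$, and that, weakly,*

$$
\frac1N\sum_k\delta_{\lambda_k}\to H,\qquad \sum_k\frac{(U_k'\mu)^2}{\lambda_k}\,\delta_{\lambda_k}\to G,
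$$

*with $G$ finite and nonzero. We call $(c,H,G)$ an economy and write $\theta^2$ for the mass of $G$.*

Thus $c$ is the complexity, and $G$ distributes the true squared Sharpe ratio $\theta^2$ across PC variances. Every such pair $(H,G)$ with compact support in $(0,\infty)$ can occur, because $G$ can be carried by $o(N)$ eigenvalues.

As in KMPT, $\bar E$ denotes the sample average, and the Ridge portfolio is

$$
\bar\pi(z)=(zI+\bar E[FF'])^{-1}\bar E[F].
$$

We index it by the effective penalty $\kappa$, defined by

$$
z(\kappa)=\kappa\Big(1-c\int g_\kappa\,dH\Big),\qquad g_\kappa(\lambda)=\frac{\lambda}{\lambda+\kappa}.
$$

The map $z(\cdot)$ is an increasing bijection from $(\kappa_0,\infty)=\{\kappa>0: c\int g_\kappa dH<1\}$ onto $(0,\infty)$. When $c\le1$, we have $\kappa_0=0$. Define

$$
s(\kappa)=\int g_\kappa dG,\qquad v(\kappa_1,\kappa_2)=\int g_{\kappa_1}g_{\kappa_2}dG,\qquad d(\kappa_1,\kappa_2)=c\int g_{\kappa_1}g_{\kappa_2}dH,
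$$

and, for $\kappa_1,\kappa_2>\kappa_0$, let $K=(v+d)/(1-d)$.

**Proposition 1 (Out-of-Sample Moments)** *Let $\hat\pi_\kappa=(1+s(\kappa))\,\bar\pi(z(\kappa))$. In probability, uniformly on compact subsets of $(\kappa_0,\infty)$,*

$$
\mu'\hat\pi_\kappa\to s(\kappa),\qquad \hat\pi_{\kappa_1}'\Sigma\,\hat\pi_{\kappa_2}\to K(\kappa_1,\kappa_2).
$$

CUPSA is a nonnegative combination of the funds $\hat\pi_\kappa$. Its budget constraint has no effect on its Sharpe ratio.

**Definition 2 (Best Mix of $L$ Funds)** *Let*

$$
S_L=\sup\left\{\frac{\sum_i w_is(\kappa_i)}{\big(\sum_{i,k}w_iw_kK(\kappa_i,\kappa_k)\big)^{1/2}}:\ w\in\mathbb R^L_+\setminus\{0\},\ \ \kappa_1,\dots,\kappa_L>\kappa_0\right\},
$$

*and let $S_\infty=\sup_LS_L$.*

Consider any long-only mix of at most $L$ funds with penalties in a fixed compact subset of $(0,\infty)$. Since $K$ is bounded away from zero there, Proposition 1 bounds the out-of-sample Sharpe ratio of the mix by $S_L+o_P(1)$. The weights and penalties may depend on the data in any way, so this covers the leave-one-out weights of KMPT. The case $L=\infty$ covers grids whose size grows with $T$.

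The benchmark $S_1$ is the Sharpe ratio of the best single Ridge. It satisfies

$$
S_M\le S_1\le\theta,\qquad S_M^2=\frac{(1-c)_+\,\theta^4}{\theta^2+c}.
$$

For $c<1$, the lower bound is the Markowitz limit $\kappa\to0$.

## 4 The Value of Ridge Diversification

**Theorem 2 (The Logarithmic Law)** *(a) In every economy and for every $L\ge2$,*

$$
S_L^2\le S_1^2\left(1+(L-1)\tanh\frac{\log(\theta/S_1)}{L-1}\right),\qquad S_\infty^2\le S_1^2\left(1+\log\frac\theta{S_1}\right).\tag{1}
$$

*(b) Fix $c>0$, $\theta>0$, $\sigma\in(S_M,\theta)$, and $2\le L\le\infty$. There is a sequence of economies with this $c$ and $\theta$ along which $S_1\to\sigma$ and the bound on $S_L$ holds with equality in the limit.*

For $L=2$, the theorem says that $S_2^2$ is at most the harmonic mean of $S_1^2$ and $\theta^2$.

The mechanism is a special property of the Ridge path. Since

$$
(\kappa_2-\kappa_1)\,g_{\kappa_1}g_{\kappa_2}=\kappa_2g_{\kappa_2}-\kappa_1g_{\kappa_1},
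$$

we have

$$
1+K(\kappa_1,\kappa_2)=\frac{h(\kappa_2)-h(\kappa_1)}{z(\kappa_2)-z(\kappa_1)},\qquad h(\kappa)=\kappa\,(1+s(\kappa)).\tag{2}
$$

Hence *the covariance of two Ridge funds is the average, over $z$, of the variances of the funds between them.* If two good funds had too small a covariance, some intermediate fund would beat the best Ridge. The next lemma makes this quantitative.

**Lemma 1 (Covariance Floor)** *In every economy, there is a nonincreasing function $\omega:[0,\infty)\to[1,\theta^2/S_1^2]$ such that*

$$
\frac{K(\kappa_1,\kappa_2)}{s(\kappa_1)s(\kappa_2)}\ \ge\ \frac1{S_1^2}\,\frac{\omega(\kappa_2)}{\omega(\kappa_1)}\qquad\text{for }\kappa_0<\kappa_1\le\kappa_2 .
$$

The right side is the covariance of an Ornstein–Uhlenbeck process in the time variable $\log\omega$. Diversifying across Ridge funds is thus no more effective than averaging this process over an interval of length $2\log(\theta/S_1)$.

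### 4.1 Implications of Complexity

**Corollary 3 (Maximal Gains)** *(a) Over economies with given $c$ and $\theta$,*

$$
\sup\frac{S_\infty^2}{S_1^2}=\begin{cases}1+\dfrac12\log\dfrac{1+c/\theta^2}{1-c},&c<1,\\[2mm] \infty,&c\ge1.\end{cases}
$$

*(b) In every economy,*

$$
\theta^2-S_\infty^2\ge\tfrac12\,(\theta^2-S_1^2),\qquad S_\infty^2-S_1^2\le\frac{\theta^2}{2e}.
$$

*Neither constant can be improved.*

Relative gains can therefore be unbounded, for a given $\theta$, only when $c\ge1$. Even then, CUPSA recovers at most half of the squared Sharpe ratio that the best Ridge misses.

The logarithm is due to the short-sale constraint.

**Proposition 4 (Short Sales Break the Law)** *For every $c<1$ and $\theta>0$, there is a sequence of economies along which a long-short pair of Ridge funds has squared Sharpe ratio $(1+c/\theta^2+o(1))\,S_1^2$.*

### 4.2 One-Fund Separation

The extremal economies of Theorem 2 spread risk premia over many variance scales. In economies of the kind suggested by the Arbitrage Pricing Theory, the gain vanishes.

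**Theorem 5 (One-Fund Separation)** *If $\max\operatorname{supp}H\le\min\operatorname{supp}G$, then $S_\infty=S_1$. More precisely, every long-only mix is matched or beaten by a single Ridge whose penalty lies between the smallest and the largest penalty in the mix.*

The hypothesis places no restriction on $c$. It holds in two leading cases:

1. The true efficient portfolio $\Sigma^{-1}\mu$ is spanned by the top $o(N)$ PCs. The remaining spectrum is arbitrary.
2. $\Sigma$ is a multiple of the identity plus a positive semidefinite matrix of rank $o(N)$. The risk premia, including alphas, are arbitrary.

The theorem concerns nonnegative weights only. In spiked regression models, unrestricted spectral filters do improve on Ridge (Lecoiu et al., 2026).

### 4.3 Economic Interpretation

Hansen and Jagannathan (1991) show that every valid unit-mean SDF has volatility at least $\theta$. The best available portfolio gives the usual lower bound $\theta\ge S_\infty$. Theorem 2 strengthens it to

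$$
\theta\ \ge\ S_1\exp\big(S_\infty^2/S_1^2-1\big).
$$

If CUPSA raises the Sharpe ratio of the best Ridge by 20%, then $\theta\ge1.55\,S_1$. If it doubles it, then $\theta\ge20\,S_1$. A gain from Ridge diversification thus reveals investment opportunities that neither portfolio captures. By Theorem 5, it also shows that some risk premia lie outside the top PCs.

These inferences require i.i.d. returns and a benchmark optimized over all $z>0$. A backtest may show further gains from non-stationarity, from noise in selecting $z$, or from interpolating a coarse grid. Our results do not bound those gains.

## 5 Conclusions

Long-only diversification across Ridge penalties obeys a sharp logarithmic law. Its largest possible value depends only on the true Sharpe ratio, the Sharpe ratio of the best Ridge, and the number of funds. The gain is zero when the true SDF is PC-sparse. Comparing CUPSA with a finely tuned Ridge is therefore informative about both the size and the location of true risk premia.

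## A Proofs

**Proof of Proposition 1.** Fix $z=z(\kappa)$. Write $M=\bar E[FF']$, $\pi=\bar\pi(z)$, and $\psi_t=T^{-1}F_t'(z+M)^{-1}F_t\in[0,1)$.

We use two known limits. First, $\psi_t\to c(1-zm)$ in probability, where $m=\lim N^{-1}\operatorname{tr}(z+M)^{-1}$ (Didisheim et al., 2023; KMPT, Proposition 3). Second, $zm=\int\kappa(\lambda+\kappa)^{-1}dH$, which is the Marchenko–Pastur equation (Silverstein, 1995). Together they give

$$
1-\psi_t\to z/\kappa\quad\text{in probability.}\tag{3}
$$

*Concentration.* Let $M_t$ and $\pi_t$ omit $F_t$ while keeping the factor $1/T$, and let $e_t=1-F_t'\pi_t$. The vector $\pi$ minimizes $\bar E[(1-F'\pi)^2]+z\|\pi\|^2$, so $\|\pi\|^2\le1/z$. The same bound holds for $\pi_t$. By Sherman–Morrison,

$$
\pi-\pi_t=\frac{e_t}{T}(z+M)^{-1}F_t=\frac{(1-\psi_t)e_t}{T}(z+M_t)^{-1}F_t,\qquad 1-F_t'\pi=(1-\psi_t)e_t.
$$

For a vector $a$ of bounded norm and independent of $F_t$, we have $E(a'F_t)^4=O(1)$. Hence

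$$
Ee_t^4=O(1),\qquad \|\pi-\pi_t\|^2\le \frac{e_t^2}{zT},\qquad E\big(a'(\pi-\pi_t)\big)^2=O(T^{-2}).
$$

Omitting one observation therefore changes $\mu'\bar\pi(z)$ and $\bar\pi(z_1)'\Sigma\bar\pi(z_2)$ by $O(1/T)$ in $L^2$. By the Efron–Stein inequality, both have variance $O(1/T)$. It remains to compute their expectations.

*Means.* The normal equation is $z\pi=T^{-1}\sum_tF_t(1-\psi_t)e_t$. Let $\Psi=\Sigma+\mu\mu'$. By exchangeability and (3), for deterministic $a$ of bounded norm,

$$
\kappa\,E[a'\pi]=E[a'F_1e_1]+o(1)=a'(\mu-\Psi E\pi)+o(1).
$$

Take $a=(\kappa+\Psi)^{-1}\mu$. Then $E[\mu'\pi]=\mu'(\kappa+\Psi)^{-1}\mu+o(1)\to s/(1+s)$. In particular, $Ee_1\to1/(1+s)=\kappa/h(\kappa)$.

*Covariances.* The residual vector $R(z)=(1-F_t'\pi)_{t\le T}$ equals $z(z+B)^{-1}\mathbf 1$, where $B=(F_t'F_{t'}/T)_{t,t'\le T}$. For $z_1\ne z_2$, the resolvent identity gives

$$
\frac{R(z_1)'R(z_2)}{z_1z_2}=\frac{\mathbf 1'R(z_1)/z_1-\mathbf 1'R(z_2)/z_2}{z_2-z_1}.
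$$

Divide by $T$, take expectations, and use (3):

$$
\frac{E[e_1(z_1)e_1(z_2)]}{\kappa_1\kappa_2}\to\frac{1/h(\kappa_1)-1/h(\kappa_2)}{z_2-z_1}.
$$

Now multiply by $h(\kappa_1)h(\kappa_2)$. By (2), the right side becomes $1+K$. Integrating out $F_1$ and using the limit of the means, the left side becomes $1+E[\hat\pi_{\kappa_1}'\Sigma\hat\pi_{\kappa_2}]+o(1)$.

Finally, $\|\partial_z\bar\pi(z)\|\le z^{-3/2}$. This equicontinuity gives the case $z_1=z_2$ and the uniformity. □

**Proof of Lemma 1.** Write $r=S_1^2$ and $v(\kappa)=v(\kappa,\kappa)$. In this proof, primes denote derivatives in $\kappa\in[0,\infty)$. All the functions we construct are locally Lipschitz, so it suffices to differentiate almost everywhere.

*Step 1: concavity.* Let $\phi=1/s$ and $j=\phi-\kappa\phi'$. Cauchy–Schwarz gives $2(s')^2\le ss''$, so $\phi$ is concave, with $\phi'>0$. Thus $j$ is nondecreasing, $j(0)=1/\theta^2$, and

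$$
v=(\kappa s)'=j/\phi^2.
$$

Since $K(\kappa,\kappa)\ge v(\kappa)$, we get $r\le\sup 1/j=\theta^2$.

*Step 2: comparison.* Let

$$
J=\max\{j,1/r\},\qquad \tau=J/\phi^2=\max\{v,s^2/r\}.
$$

By the definition of $r$, we have $K(\kappa,\kappa)\ge\tau(\kappa)$ for $\kappa>\kappa_0$. Define

$$
x(\kappa)=\int_0^\kappa\frac{1+v}{1+\tau},\qquad \Gamma=h-x.
$$

Since $h'=1+v$, we have $\Gamma'=\tau x'$. On $(\kappa_0,\infty)$, we also have $0<z'=(1+v)/(1+K(\kappa,\kappa))\le x'$. Let subscripts denote evaluation at $\kappa_1<\kappa_2$. Then (2) yields

$$
K(\kappa_1,\kappa_2)\ \ge\ \frac{h_2-h_1}{x_2-x_1}-1=\frac{\Gamma_2-\Gamma_1}{x_2-x_1}.\tag{4}
$$

*Step 3: construction of $\omega$.* The function

$$
x'=1-\frac{(1/r-j)_+}{\phi^2+1/r}
$$

is nondecreasing, with values in $(0,1]$. Hence $u=x'/\phi'$ is positive and nondecreasing. Set

$$
\omega=\frac\Gamma u+\frac J\phi .
$$

Because $\Gamma'=uJ\phi'/\phi^2$,

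$$
(u\omega)'=(uJ)'/\phi\ \ge\ 0.\tag{5}
$$

We have $\omega(0)=\theta^2/r$. Also $x'\le1$ gives $\Gamma\ge h-\kappa=\kappa/\phi$ and $1/u\ge\phi'$. Therefore $\omega\ge(\kappa\phi'+j)/\phi=1$.

On the interval where $j\le1/r$, the function $J$ is constant, and (5) gives $u\omega'=-u'\Gamma/u\le0$. On the complementary interval, $x'=1$, so $b=\kappa-x\ge0$ is constant. There $\Gamma=\kappa/\phi+b$ and $\omega=1+b\phi'$, which is nonincreasing. By continuity, $\omega$ is nonincreasing on $[0,\infty)$.

*Step 4: the floor.* For $\kappa\in[\kappa_1,\kappa_2]$, (5) gives

$$
\frac{\big(\phi\,(\Gamma-\Gamma_1)\big)'}{x'}=\omega\Big(1-\frac{\Gamma_1}{u\omega}\Big)\ge\omega\Big(1-\frac{\Gamma_1}{u_1\omega_1}\Big)=\frac{\omega J_1}{\omega_1\phi_1}\ge\frac{\omega_2}{r\,\omega_1\phi_1}.
$$

Multiplying by $x'$ and integrating,

$$
\phi_1\phi_2\,\frac{\Gamma_2-\Gamma_1}{x_2-x_1}\ge\frac{\omega_2}{r\,\omega_1}.
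$$

Together with (4), this proves the claim for $\kappa_1<\kappa_2$. For $\kappa_1=\kappa_2$, it follows from the definition of $r$. □

**Proof of Theorem 2(a).** Order $\kappa_1\le\dots\le\kappa_L$, and let $\varrho_i=\omega(\kappa_{i+1})/\omega(\kappa_i)\in(0,1]$. By Lemma 1,

$$
\sum_{i<L}\tfrac12\log(1/\varrho_i)\le\log(\theta/S_1).
$$

We follow the classical calculation of the best linear estimator of an autoregressive mean. Take orthonormal vectors $\xi_1,\dots,\xi_L$, and set

$$
V_1=\xi_1,\qquad V_{i+1}=\varrho_iV_i+\sqrt{1-\varrho_i^2}\;\xi_{i+1},\qquad \zeta=\xi_1+\sum_{i<L}\sqrt{\frac{1-\varrho_i}{1+\varrho_i}}\;\xi_{i+1}.
$$

By induction, $\langle V_i,V_k\rangle=\omega(\kappa_k)/\omega(\kappa_i)$ for $i\le k$, and $\langle\zeta,V_i\rangle=1$ for all $i$. Let $p_i=w_is(\kappa_i)\ge0$. Cauchy–Schwarz and Lemma 1 give

$$
\Big(\sum_ip_i\Big)^2\le\|\zeta\|^2\,\Big\|\sum_ip_iV_i\Big\|^2\le\|\zeta\|^2\,S_1^2\sum_{i,k}w_iw_kK(\kappa_i,\kappa_k).
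$$

The second inequality is where nonnegativity of the weights is used. Finally,

$$
\|\zeta\|^2=1+\sum_{i<L}\tanh\big(\tfrac12\log(1/\varrho_i)\big).
$$

On $[0,\infty)$, the function $\tanh$ is increasing, concave, and bounded by the identity. Both bounds in (1) follow. □

**Proof of Theorem 2(b).** Let $L<\infty$ and $r=\sigma^2$. Choose $n\ge2$ such that $L-1$ divides $n-1$. Set $a_0=d_0=0$ and, for $1\le i\le n$,

$$
a_i=r\,(\theta^2/r)^{\frac{i-1}{n-1}},\qquad d_i=1-\frac{1+a_i}{1+a_i^2/r}.
$$

The ratio $(1+a)/(1+a^2/r)$ decreases for $a\ge r$, so $0=d_1<\dots<d_n<1$. The condition $r>S_M^2$ gives $d_n<c$. For $\varepsilon\in(0,1)$, define an economy by

$$
G=\sum_{i=1}^n(a_i-a_{i-1})\,\delta_{\varepsilon^{2i}},\qquad cH=\sum_{i=1}^n(d_i-d_{i-1})\,\delta_{\varepsilon^{2i}}+(c-d_n)\,\delta_{\varepsilon^{2n+2}}.
$$

Put $\kappa_i=\varepsilon^{2i+1}$ for $1\le i\le n$, and let $\varepsilon\to0$. Then $g_{\kappa_i}(\varepsilon^{2k})\to\mathbf 1\{k\le i\}$. In particular, $c\int g_{\kappa_i}dH\to d_i<1$, so these penalties are eventually admissible. Moreover,

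$$
s(\kappa_i)\to a_i,\qquad K(\kappa_i,\kappa_k)\to\frac{a_i+d_i}{1-d_i}=\frac{a_i^2}r\quad(i\le k).\tag{6}
$$

*The best single fund.* Both $s(\kappa)$ and $K(\kappa,\kappa)$ decrease in $\kappa$. We bound $s^2/K$ in three ranges.

- On $[\kappa_{i+1},\kappa_i]$, it is at most $r\,(a_{i+1}/a_i)^2+o(1)$.
- Below $\kappa_n$, it is at most $\theta^4/K(\kappa_n,\kappa_n)\to r$.
- Above $\kappa_1$, we have $g_\kappa(\varepsilon^4)\le2\varepsilon\,g_\kappa(\varepsilon^2)$, so $s^2/K\le s^2/v\le(r+2\varepsilon\theta^2)^2/r\to r$.

Together with (6), this shows that every limit point of $S_1^2$ lies in $[\,r,\ r(\theta^2/r)^{2/(n-1)}]$.

*The mix.* Select $L$ equally spaced indices from $1$ to $n$, and scale those funds to unit mean. By (6), their covariance matrix tends to $r^{-1}(\varrho^{|i-k|})_{i,k\le L}$, where $\varrho=(r/\theta^2)^{1/(L-1)}$. The positive weights

$$
p=\frac{(1,\,1-\varrho,\,\dots,\,1-\varrho,\,1)}{1+\varrho}
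$$

satisfy $\sum_k\varrho^{|i-k|}p_k=1$ for every $i$. Their squared Sharpe ratio therefore tends to

$$
r\sum_ip_i=r\Big(1+(L-1)\frac{1-\varrho}{1+\varrho}\Big)=\sigma^2\Big(1+(L-1)\tanh\frac{\log(\theta/\sigma)}{L-1}\Big).
$$

Let $n\to\infty$, with $\varepsilon\to0$ fast enough, and use part (a) for the matching upper bound. A further diagonal sequence handles $L=\infty$. □

**Proof of Corollary 3.** For (a), insert $S_1\ge S_M$ in (1), and let $\sigma\downarrow S_M$ in Theorem 2(b).

For (b), let $y=\theta^2/S_1^2$. By (1), $S_\infty^2-S_1^2\le\frac12S_1^2\log y$. Now use $\log y\le y-1$ and $\log y\le y/e$. These are tight as $y\to1$ and at $y=e$, respectively. Theorem 2(b) with $c\ge1$ covers both cases. □

**Proof of Proposition 4.** Take $H=\delta_1$ and $G=\theta^2\delta_{\varepsilon^2}$, and let $\varepsilon\to0$.

For $\kappa\ge\varepsilon$, we have $g_\kappa(\varepsilon^2)\le2\varepsilon g_\kappa(1)$, so $s^2/K\le s^2/d\le4\varepsilon^2\theta^4/c$. For $\kappa\le\varepsilon$, we have $d(\kappa,\kappa)\to c$ uniformly, and $s^2/K\le(1-d)\theta^4/(\theta^2+d)$. Hence $S_1\to S_M$.

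The position $\hat\pi_{\varepsilon^3}-\hat\pi_{\varepsilon}$ has mean tending to $\theta^2$. Its variance tends to

$$
\frac{(\theta^2+c)-2c+c}{1-c}=\frac{\theta^2}{1-c}.
$$

Its squared Sharpe ratio therefore tends to $(1-c)\theta^2=(1+c/\theta^2)S_M^2$. □

**Proof of Theorem 5.** Rescale $\lambda$ and $\kappa$ so that $\operatorname{supp}H\subset(0,1]$ and $\operatorname{supp}G\subset[1,b]$. Index funds by $y=1/(1+\kappa)\in(0,1)$, and write

$$
g(\lambda,y)=g_\kappa(\lambda)=\frac{\lambda y}{1+(\lambda-1)y},\qquad q(\lambda,y)=\frac{g(\lambda,y)}y=\lambda-(\lambda-1)\,g(\lambda,y).
$$

Define the loss of a mix as

$$
\ell=\theta^2-2\sum_iw_is(\kappa_i)+\sum_{i,k}w_iw_kK(\kappa_i,\kappa_k).
$$

Its minimum over the scale of $w$ is $\theta^2$ minus the squared Sharpe ratio. It thus suffices to find, for each mix, a positive position in one fund with no larger loss.

*Step 1: a sum of squares.* Let $m=\sum_iw_iy_i$, and let $Y$ equal $y_i$ with probability $w_iy_i/m$. Expand $K=v+(1+v)\sum_{n\ge1}d^n$. We can write

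$$
\sum_{n\ge1}d(\kappa_1,\kappa_2)^n=\int y_1P(y_1)\,y_2P(y_2)\,d\Lambda(P),
$$

where the positive measure $\Lambda$ is the image of $\sum_{n\ge1}(cH)^{\otimes n}$ under the map

$$
(\lambda_1,\dots,\lambda_n)\mapsto P(y)=y^{-1}\prod_{k\le n}g(\lambda_k,y).
$$

Since $\lambda_k\le1$, each $P$ is a power series with nonnegative coefficients. It is therefore nonnegative, nondecreasing, and convex. The loss becomes

$$
\ell=\int\Big[\big(1-mE\,q(\lambda,Y)\big)^2+m^2\!\int\!\big(E[g(\lambda,Y)P(Y)]\big)^2d\Lambda\Big]dG(\lambda)+m^2\!\int\!\big(EP(Y)\big)^2d\Lambda.\tag{7}
$$

*Step 2: one fund for each $\lambda$.* For $\lambda\ge1$, define $\eta_\lambda\in[\min y_i,\max y_i]$ by

$$
g(\lambda,\eta_\lambda)=E\,g(\lambda,Y).
$$

Then $\eta_\lambda$ is continuous in $\lambda$, and $\eta_1=EY$. For $\tilde\lambda\ge\lambda$, we have $g(\tilde\lambda,y)=g(\tilde\lambda/\lambda,\,g(\lambda,y))$, and $g(\tilde\lambda/\lambda,\cdot)$ is concave. By Jensen's inequality, $\eta_\lambda$ is nonincreasing in $\lambda$.

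Fix $\lambda\ge1$ and use $\gamma=g(\lambda,y)$ as the variable. Then $q$ is affine in $\gamma$, and $y$ is increasing and convex in $\gamma$. Hence $\gamma P(y)$ is nonnegative and convex in $\gamma$. By Jensen's inequality, the bracket in (7) is at least $A_\lambda(\eta_\lambda)$, where

$$
A_\lambda(y)=(1-mq)^2+m^2\!\int(gP)^2d\Lambda=(1-mq)^2+m^2q^2D(y),\qquad D=\frac{d(\kappa,\kappa)}{1-d(\kappa,\kappa)}.
$$

The first expression also shows that $A_\lambda$ is convex in $\gamma$.

*Step 3: one fund for all $\lambda$.* Since $\partial_yq=-q(q-1)/(1-y)$,

$$
\partial_yA_\lambda(y)=mq\left[m\,q\,\partial_yD-\frac{2(q-1)\big(m(1+D)q-1\big)}{1-y}\right].
$$

For fixed $y$, the bracket is a strictly concave quadratic in $q$, and it is positive at $q=1$. As $\lambda$ increases from $1$, $q$ increases strictly from $1$. Hence $\lambda\mapsto\partial_yA_\lambda(y)$ is positive at $\lambda=1$, has at most one zero in $[1,\infty)$, and is negative after that zero.

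Let $\lambda_*$ be a zero in $[1,b]$ of the continuous function $\lambda\mapsto(\partial_yA_\lambda)(\eta_\lambda)$. If there is none, this function is positive on $[1,b]$, and we take $\lambda_*=b$. Put $\bar y=\eta_{\lambda_*}$. Then:

- For $1\le\lambda\le\lambda_*$, we have $\eta_\lambda\ge\bar y$ and $\partial_yA_\lambda(\bar y)\ge0$.
- For $\lambda_*<\lambda\le b$, we have $\eta_\lambda\le\bar y$ and $\partial_yA_\lambda(\bar y)\le0$.

In both cases, convexity in $\gamma$ gives $A_\lambda(\eta_\lambda)\ge A_\lambda(\bar y)$. For the last term in (7), we have $EP(Y)\ge P(\eta_1)\ge P(\bar y)\ge0$.

Replacing $Y$ with the constant $\bar y$ therefore does not increase (7). The resulting value is the loss of the single fund $\bar y$ held with weight $m/\bar y$. □
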